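# Exact risk in block dependent linear models beyond Gaussian universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional regime, exact risk formulas for regularized regression are usually derived for Gaussian designs and then transferred by universality. When the rows consist of independent blocks, the transfer can fail if the blocks are long or sparse. We determine the risk for such designs whether or not universality holds, assuming only bounds on first and second moments. For a smooth Lipschitz convex loss and any strongly convex penalty, the estimator is within Wasserstein distance $O(n^{-c})$ of a *split estimator*, in which each block is a separate observation with its own random loss. The laws of these losses solve a fixed point equation. The bound is uniform in the number, sizes and distributions of the blocks, and the penalty need not be smooth or separable. For sub-Gaussian noise and well-conditioned sub-Gaussian rows, we deduce the exact risk of ridge regression, and of the Lasso with a sufficiently large tuning parameter, at every block size. For additive models with independent covariates and $O(n)$ basis functions in total, the risk under such a loss and strongly convex componentwise penalties is a sum of univariate risks. The proof shows that the problem is almost unchanged by random graph lifts, and then solves it on the limiting tree.

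## 1 Introduction

When the number of features $p$ is comparable to the sample size $n$, the risk of a regularized estimator can often be computed exactly. The main tools are approximate message passing [BM12], leave-one-out analysis [EK18] and Gaussian comparison [TAH18]. Most formulas are first obtained for Gaussian designs, and universality theorems [MS22, HS23] then carry them to other designs.

Lahiry and Sur [LS24] brought this theory to nonparametric regression. They observed that a basis expansion turns an additive model with independent covariates into a linear model whose rows consist of independent blocks, with strong dependence inside each block. They considered sub-Gaussian rows with diagonal covariance and blocks of size $d=o((n/\log n)^{1/5})$. In that setting, ridge regression and the sufficiently regularized Lasso have the same asymptotic risk as under a Gaussian design.

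No universality theorem can cover all block dependent designs. Even the spectrum of the sample covariance matrix can be non-Gaussian when a block occupies a positive fraction of the row [BVZ21]. Such blocks arise in the classical additive model, with a few covariates and a rich basis for each. Sparse features cause a second kind of failure, even for $d=1$. We therefore ask for the risk under an arbitrary block dependent design.

Let $Y_i=x_i^\top\beta_0+\xi_i$ for $1\le i\le n$, and consider

$$\hat\beta=\arg\min_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(Y_i-x_i^\top\beta)+f(\beta).\tag{1.1}$$

Informally, our result is the following.

*Let each row be a sum of $k$ independent centered random vectors, with covariance of bounded norm and trace $O(n)$. Let the noise have bounded second moment, let $\ell$ be convex, smooth and Lipschitz, and let $f$ be strongly convex. Break each observation into $k$ independent observations, one for each summand, and give them independent random losses determined by a fixed point equation. The resulting estimator $\tilde\beta$ can be coupled with $\hat\beta$ so that*

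$$E\|\hat\beta-\tilde\beta\|^2\le Cn^{-c}.$$

The unknowns in the fixed point equation are the laws of real random variables $Z_j(t)$. Here $Z_j(t)$ is the prediction error of block $j$ at a new point, when that point enters the fit with score $t$. Different blocks interact only through convolutions of these laws.

If the penalty is separable across blocks, the result reduces the problem to $k$ fits that each involve one block. These fits need not have a closed form. In particular, the theorem gives no simplification when $k=1$, since the row is then an arbitrary random vector.

### 1.1 Outline of the results

Section 2 gives examples. Section 3 contains the assumptions and the fixed point equations, and Section 4 states the results. Section 5 works out one case explicitly, and Section 6 discusses earlier work. Section 7 proves the theorems and corollaries, and Section 8 lists what remains open. The lemmas are proved in the Appendix.

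### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances with Euclidean cost. The convex conjugate of $J$ is $J^*$. All assumptions are stated in terms of one number $K\ge2$. Unless stated otherwise, $c$ is a positive absolute constant and $C$ is a quantity bounded by an absolute power of $K$. Both may change from line to line.

## 2 Examples of block dependent designs

**Definition 2.1.** A design is *block dependent* if its rows are i.i.d. copies of $x=z_1+\dots+z_k$, where the *blocks* $z_1,\dots,z_k\in\mathbb R^p$ are mutually independent.

The designs of [LS24] correspond to blocks supported on disjoint sets of coordinates. We do not require disjoint supports.

### 2.1 Penalized additive regression

Let $Y=\sum_{j\le k}h_j^*(X^j)+\xi$ with independent covariates $X^j$. The block $z_j$ lists the values at $X^j$ of $d_j$ orthonormal functions. We only need $\sum_jd_j=O(n)$. Thus we allow two covariates with $n$ trigonometric functions each, $n$ covariates with a few functions each, and every intermediate or mixed case.

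### 2.2 Correlated blocks

If $x$ is block dependent, then so is $\Sigma^{1/2}x$. Describing the estimator for such rows was left open in [LS24, Section 8]. Factor models with independent non-Gaussian factors are also of this form.

### 2.3 Genotypes

Suppose that distinct linkage disequilibrium blocks are independent. A standardized variant with allele frequency of order $1/n$ has variance one and fourth moment of order $n$. We allow such variants, together with common ones, inside blocks of any size.

## 3 Preliminaries

### 3.1 Assumptions

Put $\theta=\beta_0-\beta$ and $J(\theta)=f(\beta_0-\theta)$. The error $\hat\theta=\beta_0-\hat\beta$ minimizes

$$F(\theta)=nJ(\theta)+\sum_{i=1}^n\ell(\xi_i+x_i^\top\theta).$$

**Assumption 1 (design and noise).** The design is block dependent. The $\xi_i$ are i.i.d., independent of the design, and $E\xi^2\le K$. For all $v\in\mathbb R^p$,

$$\sum_jE(z_j^\top v)^2\le K\|v\|^2,\qquad \sum_jE\|z_j\|^2\le Kn,\qquad \sum_j\|Ez_j\|\le K.$$

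For centered blocks these conditions say that $\mathrm{Cov}(x)$ has norm at most $K$ and trace at most $Kn$.

**Assumption 2 (penalty).** The function $J:\mathbb R^p\to[0,\infty]$ is lower semicontinuous, $J-\|\cdot\|^2/(2K)$ is convex, and $J(\theta^0)=0$ for some $\theta^0$ with $\|\theta^0\|\le K$.

**Assumption 3 (loss).** The function $\ell$ is convex and $\ell\ge\ell(0)=0$. Its derivative is $1$-Lipschitz and satisfies $|\ell'|\le K$.

### 3.2 Choice of loss and penalty

When $\|\beta_0\|\le K$, Assumption 2 allows any seminorm plus a ridge term, together with any closed convex constraint containing zero. Examples include the elastic net and its group and total variation versions.

Assumption 3 allows the Huber loss at level $M\le K$, whose derivative is $\max(-M,\min(u,M))$. Our bounds are polynomial in $K$. We will therefore reach the squared loss and the Lasso by letting $K$ grow slowly.

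### 3.3 Fixed point equations for the estimation risk

Let $\mathcal C$ be the space of continuous nonincreasing functions on $[-K,K]$, with the supremum norm. For $S\in\mathcal C$, define the *effective loss* $\ell_S$ by $\ell_S(0)=0$ and

$$\ell_S'(u)=\text{the unique }t\in[-K,K]\text{ with }t=\ell'(u+S(t)).\tag{3.1}$$

The function $t-\ell'(u+S(t))$ increases in $t$ at rate at least one. Hence $\ell_S$ is well defined and convex, and

$$|\ell_S'(u)-\ell_{S'}'(u')|\le|u-u'|+\|S-S'\|_\infty.\tag{3.2}$$

Let $\nu=(\nu_1,\dots,\nu_k)$ be laws on $\mathcal C$. Take $Z_j\sim\nu_j$, independent of each other and of $\xi$, and set

$$S_j(t)=\xi+\sum_{l\ne j}Z_l(t).$$

Let $n_j\sim\mathrm{Poisson}(n)$, let $z_{ij}$ be copies of $z_j$, and let $S_{ij}$ be copies of $S_j$, all independent. The *split objective* and the *split estimator* are

$$\tilde F(\theta)=nJ(\theta)+\sum_{j=1}^k\sum_{i=1}^{n_j}\ell_{S_{ij}}(z_{ij}^\top\theta),\qquad \tilde\theta=\arg\min\tilde F.\tag{3.3}$$

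With a further independent copy of $z_j$, define

$$Z_j^{\rm out}(t)=z_j^\top\arg\min_\theta\{\tilde F(\theta)+t\,z_j^\top\theta\}.$$

This is a random element of $\mathcal C$. We call $\nu$ a *solution* if

$$Z_j^{\rm out}(t)\overset d=Z_j(t)\qquad\text{for every }j\text{ and every }t\in[-K,K].\tag{3.4}$$

It is a *strong solution* if the whole function $Z_j^{\rm out}$ has law $\nu_j$ for every $j$.

**Lemma 3.1.** *Let Assumptions 1–3 hold.*

*(a) The laws of $\tilde\theta$ and of each $Z_j^{\rm out}(t)$ depend on $\nu$ only through the laws of the real variables $Z_l(t)$.*

*(b) A strong solution exists. Every solution has the same one-dimensional marginals as some strong solution.*

Thus (3.4) is a closed equation for laws on the real line. A solution also defines a residual $\mathcal E$, the unique root of $\mathcal E=\xi+\sum_jZ_j(\ell'(\mathcal E))$. Its law is given by

$$P(\mathcal E\le y)=P\Big(\xi+\sum_jZ_j(\ell'(y))\le y\Big).$$

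We put $v_*=EJ(\tilde\theta)+E\ell(\mathcal E)$.

## 4 Main result

In the two theorems, $C\le K^{C_0}$ and the constants $C_0,c>0$ are absolute. There is no further dependence on $p$, on $k$, or on the blocks.

**Theorem 4.1 (the optimum).** *Under Assumptions 1–3, all solutions of (3.4) give the same value $v_*$, and*

$$E\,\big|n^{-1}\min F-v_*\big|\le Cn^{-c}.$$

**Theorem 4.2 (the optimizer).** *Under Assumptions 1–3, all solutions of (3.4) give the same law for $\tilde\theta$. Moreover,*

$$\mathcal W_2(\hat\theta,\tilde\theta)\le Cn^{-c},\qquad E\,\Big|\|\hat\beta-\beta_0\|^2-E\|\tilde\theta\|^2\Big|\le Cn^{-c}.$$

The next two corollaries concern sequences of problems with $K$ fixed and $n\to\infty$. In both, $\hat\beta$ uses the squared loss $u^2/2$. The split estimator uses the Huber loss at level $\log n$, with $\log n$ in place of $K$ in Section 3.3.

**Corollary 4.1 (least squares).** *Let Assumptions 1 and 2 hold. Suppose that for each $\rho<\infty$ the variables $(\xi+x^\top\theta)^2$ are uniformly integrable over $n$ and over all $\theta$ with $J(\theta)<\infty$ and $\|\theta\|\le\rho$. Then, under a suitable coupling,*

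$$\|\hat\theta-\tilde\theta\|\xrightarrow{P}0,\qquad \|\hat\beta-\beta_0\|^2-E\|\tilde\theta\|^2\xrightarrow{P}0.\tag{4.1}$$

**Corollary 4.2 (ridge and Lasso at every block size).** *Let Assumption 1 hold, with $p\le Kn$ and $\|\beta_0\|\le K$. Suppose that $\xi$ and $x^\top v$ have sub-Gaussian norm at most $K$, and that $E(x^\top v)^2\ge1/K$, for all unit vectors $v$.*

*(a) For $f(\beta)=\lambda\|\beta\|^2/2$ with fixed $\lambda>0$, (4.1) holds.*

*(b) For $f(\beta)=\lambda\|\beta\|_1/\sqrt n$ with $\lambda\ge\lambda_0(K)$, (4.1) holds when the split estimator uses the penalty $f(\beta)+\|\beta\|^2/(2\log n)$.*

Finally, consider the additive model of Section 2.1, and write $\|\cdot\|$ also for the $L^2$ norm under the law of $X^j$. The true components need not lie in the spaces used for fitting.

**Corollary 4.3 (additive models).** *Let the noise and the loss be as in Assumptions 1 and 3. Suppose that $Eh_j^*(X^j)=0$ and $\sum_j\|h_j^*\|^2\le K$. Let $\mathcal H_j$ be nonzero spaces of centered square integrable functions with $\sum_j\dim\mathcal H_j\le Kn$. Let $f_j\ge f_j(0)=0$ be lower semicontinuous and $1/K$-strongly convex on $\mathcal H_j$. Define*

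$$(\hat h_j)=\arg\min_{h_j\in\mathcal H_j}\ \frac1n\sum_{i=1}^n\ell\Big(Y_i-\sum_jh_j(X_i^j)\Big)+\sum_jf_j(h_j),$$

$$\tilde h_j=\arg\min_{h\in\mathcal H_j}\ \frac1n\sum_{i=1}^{n_j}\ell_{S_{ij}}\big(h_j^*(X_i^j)-h(X_i^j)\big)+f_j(h),$$

*where the $S_{ij}$ come from a solution of (3.4). Then, for every number $k$ of covariates,*

$$E\,\Big|\sum_j\|\hat h_j-h_j^*\|^2-\sum_jE\|\tilde h_j-h_j^*\|^2\Big|\le Cn^{-c}.$$

## 5 Illustration

### 5.1 Additive regressograms

Fix $k$ and $\alpha>0$, and let $n=\alpha d$. Let the covariates be independent and uniform on $d$ bins, and let $Y=\sum_jb_j(X^j)+\xi$. Suppose that the true heights of each $b_j$ have the same empirical law $\Pi$, with bounded second moment. Fit the heights with the penalty $n^{-1}\sum_{j,l}\varrho(b_j(l))$, where $\varrho(b)=\lambda|b|+\mu b^2/2$ with $\lambda\ge0$ and $\mu>0$.

Here $z_j$ is $\sqrt d$ times a random coordinate vector. The split objective separates over the bins, and each bin receives $N\sim\mathrm{Poisson}(\alpha)$ observations. The proof of Lemma 3.1(b), restricted to $\nu_1=\dots=\nu_k$, gives a symmetric solution. For $b\sim\Pi$, equation (3.4) becomes

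$$P(Z(t)\le w)=P\Big(t+\sum_{i=1}^N\ell_{S_i}'(w)\ge\varrho_-'(b-w)\Big),$$

$$P(\ell_S'(w)\le t)=P\Big(\ell'\Big(w+\xi+\sum_{l=1}^{k-1}Z_l(t)\Big)\le t\Big),$$

where $\varrho_-'$ is the left derivative. These equations involve only scalars and do not contain $n$. The squared $L^2$ errors of the components sum to $kEZ(0)^2+O_P(n^{-c})$. The estimate is visibly non-Gaussian: about a fraction $e^{-\alpha}$ of the bins are empty and are fitted by zero, even when $\lambda=0$.

### 5.2 Many small blocks

This paragraph is informal and is not used in the proofs. If all blocks are small and light tailed, the central limit theorem suggests $S_j(t)\approx\xi+\gamma G-\chi t$, with $G$ standard normal and constants $\gamma,\chi$. For the squared loss, (3.1) then gives $\ell_S'(u)=(u+\xi+\gamma G)/(1+\chi)$. This is least squares with inflated noise and a rescaled penalty, as in the two scalar equations of [LS24].

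## 6 Related Literature

**Universality.** The closest work is [LS24]. Tsuda and Imaizumi [TI24] allow blocks of size about $n^{1/4}$ and treat robust losses. Montanari and Saeed [MS22] assume asymptotically normal projections, Han and Shen [HS23] assume independent entries, and Ghane, Akhtiamov and Hassibi [GAH24] assume concentration of quadratic forms. Each of these results concludes that the Gaussian answer is correct, so none applies where that answer fails.

**Non-Gaussian formulas.** Exact formulas are known for elliptical rows [EK18] and rotationally invariant designs [GAK20]. Yaakoubi et al. [YLTL26] and Zhang et al. [ZLTL26] describe non-Gaussian prediction scores under concentration or Poincaré assumptions. They allow more general responses than we do, and [ZLTL26] allows nonsmooth penalties. Their assumptions force quadratic forms of the rows to concentrate, which can fail for long or sparse blocks.

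**Random matrices.** Au, Cébron, Dahlqvist, Gabriel and Male [ACD+21] proved that independent permutation invariant matrices are asymptotically free over the diagonal. Their result concerns spectra, and so corresponds to quadratic objectives. Theorem 4.2 can be viewed as a counterpart for convex optimization.

**Methods.** Equation (3.4) is a zero temperature cavity equation [MM09]. Solving a sparse problem on its limiting tree is the objective method [AS04]. Montanari and Tse [MT06] approached a dense linear model through sparse ones. Vontobel [Von13] related graph covers to the Bethe approximation, and Csikvári [Csi17] used chains of 2-lifts to compare a graph with a tree. Our interpolation follows the idea of [GT02, BGT13], and the use of a convex perturbation to obtain concentration is standard (see [BPS22]). To our knowledge, the invariance of dense regression problems under lifts, uniformly over block structures, is new.

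## 7 Proofs

We make $N$ copies of the parameter and send each block of each observation to a random copy. Doubling $N$ changes the normalized optimum by only $C(Nn)^{-c}$, and these errors are summable. As $N\to\infty$ with $n$ fixed, the problem becomes locally a tree, where (3.4) is exact.

### 7.1 Stability and concentration

In this subsection we use Assumptions 2 and 3. Of the i.i.d. observations we require only

$$E\xi^2\le C,\qquad E(x^\top v)^2\le C\|v\|^2,\qquad E\|x\|^2\le Cn.\tag{7.1}$$

These bounds follow from Assumption 1. Define the scores $r_i(\theta)=\ell'(\xi_i+x_i^\top\theta)$ and put $r=r(\hat\theta)$.

**Lemma 7.1.** *(a) Adding a convex $A$-Lipschitz function to $F$ moves $\hat\theta$ by at most $CA/n$ and the vector $r$ by at most $CA/\sqrt n$. This remains true if $F$ has observations deleted or contains an extra linear term.*

*(b) Add a vector $z$ to the row $x_1$. Let $\theta^*,r^*$ be the new minimizer and scores, and let $T(z)$ be the change in $\min F$. With $u=z^\top\hat\theta$ and $s=\|z\|^2/n$,*

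$$n\|\theta^*-\hat\theta\|^2+\|r^*-r\|^2\le C(u^2+s),\qquad |T(z)-r_1u|\le C(u^2+s).$$

*(c) We have $E\|\hat\theta\|^4\le C$. The same holds if the sum in $F$ has any number of terms up to $2n$.*

We write $\theta'$ for the minimizer without observation 1. By part (a),

$$\|\hat\theta-\theta'\|\le C\|x_1\|/n.\tag{7.2}$$

**Lemma 7.2.** *Let $\phi:\mathbb R^p\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz, with $g(0)=0$. Let $\zeta_i\in[-1,1]$ be such that the triples $(x_i,\xi_i,\zeta_i)$ are i.i.d. Then $\mathrm{Var}(\min F)\le Cn$ and*

$$\mathrm{Var}\Big(\phi(\hat\theta)+\frac1n\sum_i\zeta_ig(r_i)\Big)\le Cn^{-1/2}.$$

### 7.2 Invariance of the optimum under lifts

Take $Nn$ observations and independent uniform labels $a_{ij}\in\{1,\dots,N\}$. The *$N$-lift* is

$$F_N(\theta_1,\dots,\theta_N)=n\sum_{a=1}^NJ(\theta_a)+\sum_{i=1}^{Nn}\ell\Big(\xi_i+\sum_jz_{ij}^\top\theta_{a_{ij}}\Big).$$

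Let $(\hat\theta_a^{(N)})_a$ be its minimizer, and let $v_N=E\min F_N/(Nn)$.

In the variable $\vartheta=(\theta_1,\dots,\theta_N)/\sqrt N$, this is a problem of the original form with sample size $Nn$. Its penalty is $N^{-1}\sum_aJ(\sqrt N\vartheta_a)$. Its $j$-th block is $\sqrt N z_j$ placed in a uniformly chosen copy. Assumptions 1–3 hold with the same $K$, and the 2-lift of this problem is the $2N$-lift of the original one.

**Theorem 7.1.** *Under Assumptions 1–3, $|v_N-v_1|\le Cn^{-c}$ whenever $N$ is a power of two.*

We first set up an interpolation between $v_1$ and $v_2$.

*Smoothing the noise.* Let $L\ge1$. Add to each $\xi_i$ an independent variable $\varpi_i/L$, where $\varpi_i$ has density $\frac32(1+|y|)^{-4}$. This changes $v_1$ and $v_2$ by at most $C/L$. The new noise has a density $q$ satisfying

$$q(\xi+y)\le(1+L|y|)^4q(\xi),\qquad \int|q(\xi+y)-q(\xi)|\,d\xi\le4L|y|.\tag{7.3}$$

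The first bound holds for the density of $\varpi/L$ and is preserved by convolution. It implies $|q'|\le4Lq$, which gives the second.

*The interpolating design.* Take $m=2n$ observations and the penalty of the 2-lift. For $z\in\mathbb R^p$, put

$$z^{+}=\sqrt2\,(z,0),\qquad z^{-}=\sqrt2\,(0,z),\qquad z^0=0.$$

Let $a_i$ be uniform signs. Let $\epsilon_{ij}$ take the values $+1,-1,0$ with probabilities $\pi_+,\pi_-,\pi_0$. All these labels are independent. The rows are

$$x_i=\sum_jz_{ij}^{\,a_i\epsilon_{ij}}.$$

The bounds (7.1) hold, even conditionally on the labels. We use the notation and results of Section 7.1 for this problem, with $m$ in place of $n$. Put

$$\zeta_{ij}=a_i1\{\epsilon_{ij}=0\},\qquad D^b=\sum_jE\big[\zeta_{1j}\,T(z_j^b)\big]\quad(b=\pm),$$

where the $z_j$ are independent of the data. The next lemma is the main estimate. It says that the average cost of attaching a missing block to copy $b$ does not depend on the copy that the observation favors.

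**Lemma 7.3.** *There is an absolute constant $C_1$ such that, for all $\pi$ and $b$,*

$$|D^b|\le C/L+CL^{C_1}n^{-c}.$$

*Proof of Theorem 7.1.* It suffices to prove $|v_2-v_1|\le Cn^{-c}$. Applying this bound to the $N$-lift gives $|v_{2N}-v_N|\le C(Nn)^{-c}$, which is summable over powers of two.

**Step 1: The endpoints.** Let $v(\pi_+,\pi_-)=E\min F/m$. With the smoothed noise, $v(\frac12,\frac12)=v_2$. At $(1,0)$ the problem separates into two copies of the original problem, each with a $\mathrm{Binomial}(2n,\frac12)$ number of observations. Adding one observation raises the minimum by at most its loss at the previous minimizer. By Lemma 7.1(c), the expectation of this loss is at most $C$. Hence $|v(1,0)-v_1|\le Cn^{-1/2}$.

**Step 2: The derivatives.** The function $v$ is a polynomial, and

$$\frac{\partial v}{\partial\pi_\pm}=\sum_jE\big[T(z_j^{\pm a_1})\mid\epsilon_{1j}=0\big].\tag{7.4}$$

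Here conditioning means that $\epsilon_{1j}$ is set to zero. We bound (7.4) using Lemma 7.1(b). The terms $r_1u$ contribute at most $C\sum_j\|Ez_j\|$ in absolute value. By (7.2),

$$u^2\le2(z^\top\theta')^2+C\|z\|^2\|x_1\|^2/m^2.$$

Since $\theta'$ does not depend on observation 1, Assumption 1 gives $|\partial v/\partial\pi_\pm|\le C$. Also, when $\pi_0>0$, (7.4) gives

$$\frac{\partial v}{\partial\pi_+}-\frac{\partial v}{\partial\pi_-}=\frac{D^+-D^-}{\pi_0}.$$

**Step 3: The path.** Let $\delta=L^{-1/2}$ and move along the three segments

$$(1,0)\to(1-\delta,0)\to\big(\tfrac{1-\delta}2,\tfrac{1-\delta}2\big)\to\big(\tfrac12,\tfrac12\big).$$

The first and last segments each cost at most $C\delta$. On the middle segment $\pi_0=\delta$, and Lemma 7.3 applies. Including the smoothing error,

$$|v_2-v_1|\le CL^{-1/2}+CL^{C_1+1/2}n^{-c}.$$

Choose $L$ to be a small power of $n$. ∎

### 7.3 The limit of large lifts and the optimizer

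**Lemma 7.4.** *Let Assumptions 1–3 hold, and fix $n$ and a strong solution of (3.4). As $N\to\infty$, we have $v_N\to v_*$ and $\mathcal W_2(\hat\theta_1^{(N)},\tilde\theta)\to0$.*

*Proof of Theorems 4.1 and 4.2.* By Lemma 3.1 it suffices to consider strong solutions. The lifts do not depend on the solution, so Lemma 7.4 gives both uniqueness claims. Together with Theorem 7.1, it gives $|v_1-v_*|\le Cn^{-c}$. Lemma 7.2 completes the proof of Theorem 4.1.

Now let $\phi$ have a $1$-Lipschitz gradient, with $\|\nabla\phi(0)\|\le1$. For $0<\tau\le1/(2K)$, the penalty $J+\tau\phi$ satisfies Assumption 2 with $3K$ in place of $K$, after a constant is subtracted. Denote its lifted values by $v_N(\tau)$. Theorem 7.1 gives $|v_N(\tau)-v_1(\tau)|\le Cn^{-c}$ for powers of two. Strong convexity of $F_N$ gives

$$0\le v_N+\tau E\phi(\hat\theta_1^{(N)})-v_N(\tau)\le K\tau^2E\|\nabla\phi(\hat\theta_1^{(N)})\|^2\le C\tau^2.$$

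The last step uses Lemma 7.1(c) for the lift and the symmetry of the copies. Therefore

$$|E\phi(\hat\theta_1^{(N)})-E\phi(\hat\theta)|\le C\tau+Cn^{-c}/\tau.$$

Taking $\tau=n^{-c/2}/(2K)$ and $N\to\infty$, we obtain, with a smaller $c$,

$$|E\phi(\tilde\theta)-E\phi(\hat\theta)|\le Cn^{-c}.\tag{7.5}$$

In particular, the second moments of $\hat\theta$ and $\tilde\theta$ agree up to $Cn^{-c}$.

By Lasry–Lions regularization [LL86], a bounded $1$-Lipschitz function is uniformly within $\varepsilon$ of a $1$-Lipschitz function whose gradient is $\varepsilon^{-1}$-Lipschitz. For $\varepsilon\le1$, apply (7.5) to $\varepsilon$ times the latter function. Optimizing over $\varepsilon$ and using Kantorovich duality gives $\mathcal W_1(\hat\theta,\tilde\theta)\le Cn^{-c}$.

Let $\Delta=\hat\theta-\tilde\theta$ under an optimal coupling. Then

$$E\|\Delta\|^2=E\|\tilde\theta\|^2-E\|\hat\theta\|^2+2E\hat\theta^\top\Delta,$$

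and Hölder's inequality gives

$$|E\hat\theta^\top\Delta|\le(E\|\hat\theta\|^4)^{1/4}(E\|\Delta\|^2)^{1/4}(E\|\Delta\|)^{1/2}\le Cn^{-c}.$$

This proves the $\mathcal W_2$ bound. The risk bound follows from Lemma 7.2 with $\phi=\|\cdot\|$ and $g=0$. ∎

### 7.4 Proofs of the corollaries

In the first two proofs, the constants $c,C$ may depend on the fixed number $K$ in any way.

*Proof of Corollary 4.1.* Let $\hat\theta_M$ be the estimator for the Huber loss at level $M=\log n$. Theorem 4.2 applies to it with error $(\log n)^{C_0}n^{-c}$. It remains to compare $\hat\theta_M$ with $\hat\theta$.

Let $\mathcal E_i$ be the residuals of $\hat\theta_M$, and let $\mu$ be the strong convexity constant of $J$. The squared loss exceeds the Huber loss by $(|u|-M)_+^2/2$. Hence

$$\mu\|\hat\theta_M-\hat\theta\|^2\le\frac1n\sum_i(|\mathcal E_i|-M)_+^2\le\frac1n\sum_i\big(|\xi_i+x_i^\top\theta_{-i}|-M\big)_+^2,\tag{7.6}$$

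where $\theta_{-i}$ is the Huber estimator without observation $i$. The second inequality holds because including an observation cannot increase its loss. Comparison with $\theta^0$ gives

$$\mu\max_i\|\theta_{-i}-\theta^0\|^2\le\frac1n\sum_l(\xi_l+x_l^\top\theta^0)^2=O_P(1).\tag{7.7}$$

The vector $\theta_{-i}$ is independent of $(x_i,\xi_i)$. For fixed $\rho$, uniform integrability therefore shows that the terms of (7.6) with $\|\theta_{-i}\|\le\rho$ have expectation tending to zero. By (7.7), all terms are of this kind with probability close to one when $\rho$ is large. ∎

*Proof of Corollary 4.2.* Part (a) follows from Corollary 4.1. For (b), let $\hat\beta_\mu$ be the least squares estimator with the added penalty $\mu\|\beta\|^2/2$, where $\mu=1/\log n$.

By (7.7), $\max_i\|\theta_{-i}\|\le C\sqrt{\log n}$ with probability tending to one. For $\theta$ of this norm, the sub-Gaussian assumption gives

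$$E(|\xi+x^\top\theta|-\log n)_+^2\le Cn^{-c}.$$

Thus (7.6) and Theorem 4.2 give (4.1) for $\hat\beta_\mu$.

It remains to compare $\hat\beta_\mu$ with the Lasso. We use a sparsity argument, as in [HS23, LS24]. By [Ver12, Theorem 5.39], an $n\times s$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt s+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$. Apply this to the whitened column submatrices of the design $X$ and take a union bound. For some $c_0>0$, with probability tending to one,

$$\|X\|+\|Y\|\le C\sqrt n,\qquad \|Xv\|^2\ge cn\|v\|^2\ \text{ for all }c_0n\text{-sparse }v.$$

Both estimators have residual norm at most $\|Y\|$, and $\mu\|\hat\beta_\mu\|^2\le C$. By the optimality conditions, every active column has inner product at least $\lambda\sqrt n$ in absolute value with the residual. Each support therefore has at most $Cn/\lambda^2$ elements.

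For $\lambda\ge\lambda_0(K)$, the difference $\Delta=\hat\beta_\mu-\hat\beta$ is $c_0n$-sparse. Subtracting the optimality conditions and using monotonicity of the subdifferential gives

$$c\|\Delta\|^2\le\|X\Delta\|^2/n\le\mu\|\hat\beta_\mu\|\|\Delta\|.$$

Hence $\|\Delta\|\le C\sqrt\mu\to0$. ∎

*Proof of Corollary 4.3.* Let $z_j$ list the values of an orthonormal basis of $\mathcal H_j+\mathbb Rh_j^*$, and extend $f_j$ by $+\infty$ outside $\mathcal H_j$. Assumptions 1–3 hold with $2K$ in place of $K$. The objective (3.3) separates over $j$, and the claim is Theorem 4.2. ∎

## 8 Discussion

For smooth Lipschitz convex losses and strongly convex penalties, independence between blocks and second moment bounds are enough to reduce the risk to the equations (3.4). Normal approximation plays no role in the proof.

Several questions remain. The exponent $c$ produced by the proof is small, and we have not optimized it. We treat the Lasso only for $\lambda\ge\lambda_0$, and we have not shown that iterating (3.4) converges. It would also be useful to cover nonlinear responses, such as logistic additive models, and locally dependent rows that are not sums of independent vectors.

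## A Proof of the Lemmas

### A.1 Stability and concentration

*Proof of Lemma 7.1.* Since $\ell$ is convex and $\ell'$ is $1$-Lipschitz,

$$\ell(b)-\ell(a)-\ell'(a)(b-a)\ge\tfrac12(\ell'(b)-\ell'(a))^2.$$

Together with the optimality condition $-\sum_ir_ix_i\in n\partial J(\hat\theta)$, this gives

$$F(\theta)-F(\hat\theta)\ge\frac n{2K}\|\theta-\hat\theta\|^2+\frac12\|r(\theta)-r\|^2.\tag{A.1}$$

The same argument applies with deleted observations or a linear term. At the new minimizer in (a), the left side is at most $A\|\theta-\hat\theta\|$. This proves (a).

For (b), put $\Delta\theta=\theta^*-\hat\theta$ and $\Delta r=r^*-r$. Strong convexity of $J$ and the two optimality conditions give

$$\frac nK\|\Delta\theta\|^2\le-\sum_i\Delta r_i\,x_i^\top\Delta\theta-r_1^*z^\top\Delta\theta.$$

Since $\ell'$ is nondecreasing and $1$-Lipschitz,

$$\|\Delta r\|^2\le\sum_i\Delta r_i\,x_i^\top\Delta\theta+\Delta r_1\,z^\top\theta^*.$$

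The right sides sum to $u\Delta r_1-r_1z^\top\Delta\theta$, so Cauchy–Schwarz gives the first bound.

Evaluating the new objective at $\hat\theta$ gives $T(z)\le r_1u+u^2/2$. Replacing each loss by its tangent at the old residual gives

$$T(z)\ge\min_\theta\Big\{\frac n{2K}\|\theta-\hat\theta\|^2+r_1z^\top\theta\Big\}\ge r_1u-Cs.$$

Part (c) follows by squaring the inequality

$$\frac n{2K}\|\hat\theta-\theta^0\|^2\le F(\theta^0)\le K\sum_i|\xi_i+x_i^\top\theta^0|.\qquad∎$$

*Proof of Lemma 7.2.* Put $H(\theta)=\phi(\theta)+n^{-1}\sum_i\zeta_ig(r_i(\theta))$, and let $V(\tau)=\min(F+n\tau H)$ for $0\le\tau\le1$. We have

$$n|H(\theta)-H(\hat\theta)|\le n\|\theta-\hat\theta\|+\sqrt n\|r(\theta)-r\|.$$

By (A.1), it follows that

$$0\le V(0)+n\tau H(\hat\theta)-V(\tau)\le Cn\tau^2.\tag{A.2}$$

Delete both terms that involve observation $i$. Let $V_{-i}(\tau)$ be the resulting minimum and $\theta_{-i}$ a measurable minimizer. Comparison with $\theta^0$ gives $E\|\theta_{-i}\|^2\le C$. Moreover,

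$$-K\le V(\tau)-V_{-i}(\tau)\le K+K|\xi_i+x_i^\top\theta_{-i}|.$$

These bounds do not require the perturbed objective to be convex. The Efron–Stein inequality now gives $\mathrm{Var}\,V(\tau)\le Cn$. By (A.2), the standard deviation of $H(\hat\theta)$ is at most $C\tau+C/(\tau\sqrt n)$. Take $\tau=n^{-1/4}$. ∎

### A.2 Symmetry of the responses

In this subsection and the next, we work with the interpolating design of Section 7.2. Call a quantity *negligible* if it is at most $(KL)^{C_1}n^{-c}$ for some absolute constants $C_1,c>0$. We often use the following observation. A quantity is negligible if, for every $\varepsilon\in(0,1]$, it is bounded by $CL\varepsilon$ plus $\varepsilon^{-2}$ times a negligible quantity.

Let $h_i(y)$ be the change in $\min F$ when $\xi_i$ is replaced by $\xi_i+y$. This function is convex. If $r_i$ is the score after the shift, then $h_i(y+y')\le h_i(y)+r_iy'+y'^2/2$. Hence $h_i'(y)$ equals that score, and $h_i'$ is nondecreasing, $1$-Lipschitz and bounded by $K$.

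Let $\mathcal F$ be generated by observations $2,\dots,m$ and their labels. Define

$$\gamma_i(y,t)=1\{h_i'(y)>t\}-1\{0>t\},$$

$$\Gamma_j(y,t)=\frac1m\sum_i\zeta_{ij}\gamma_i(y,t),\qquad \Psi_j(y)=E[\zeta_{1j}h_1'(y)\mid\mathcal F].$$

Reversing all the signs $a_i$ exchanges the two copies and leaves every $h_i$ unchanged. Therefore $E\Gamma_j(y,t)=E\Psi_j(y)=0$.

**Lemma A.1.** *For $y_0\le CL^2$, the following quantities are negligible:*

$$\max_j\,E\int_{-K}^K\sup_{|y|\le y_0}|\Gamma_j(y,t)|\,dt,\qquad E\max_j\sup_{|y|\le y_0}|\Psi_j(y)|.$$

*Proof.* **Step 1: A fixed shift.** Fix $|y|\le y_0$. Let $g$ be $1$-Lipschitz with $g(0)=0$, and let $\zeta_i\in[-1,1]$ be a fixed function of the labels of observation $i$. Put

$$Q_i=\zeta_ig(h_i'(y)),\qquad Q_i'=\zeta_ig(r_i)\frac{q(\xi_i-y)}{q(\xi_i)}.$$

By (7.3), both are bounded by a power of $KL$. A change of variables shows that $E[Q_1\mid\mathcal F]=E[Q_1'\mid\mathcal F]$. Call this variable $\Psi$. We claim that $\Psi$ and the average $\bar Q=m^{-1}\sum_iQ_i$ have negligible variance.

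By Lemma 7.1(a), deleting observation 2 changes the other scores by at most $C\|x_2\|^2/m$ in squared norm. By exchangeability, $r_1$ changes by at most $C/m$ in mean square. By (7.3), the change in $h_1'(y)$ is also negligible in mean square.

Let $Q_1^\circ$ be obtained from $Q_1$ by integrating out observation 2. Conditional expectation is the best approximation in $L^2$, so $E(Q_1-Q_1^\circ)^2$ is negligible. Define $Q_2^\circ$ symmetrically.

Given observations $3,\dots,m$, the variables $Q_1^\circ$ and $Q_2^\circ$ are independent. Their common conditional mean is $E[Q_1^\circ\mid\mathcal F]$, whose $L^2$ distance to $\Psi$ is negligible. Hence $EQ_1Q_2-E\Psi^2$ is negligible in absolute value. Since $E\bar Q=E\Psi$, so is $\mathrm{Var}\,\bar Q-\mathrm{Var}\,\Psi$.

The same argument applies to the $Q_i'$. Their average has negligible variance by Lemma 7.2, with the density ratio included in the weights. The claim follows.

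**Step 2: The bound on $\Gamma_j$.** Let $\Gamma_0=m^{-1}\sum_i\gamma_i$. Replace $\gamma_i(y,t)$ by its average over $[t,t+\varepsilon]$ in the second argument. This changes it by at most $\varepsilon$ in $L^1(dt)$. The result is an $\varepsilon^{-1}$-Lipschitz function of $h_i'(y)$ that vanishes at zero. By Step 1,

$$\int_{-K}^KE\,|\Gamma_j(y,t)-E\Gamma_j(y,t)|\,dt\tag{A.3}$$

is negligible, uniformly in $0\le j\le k$ and $|y|\le y_0$.

Cover $[-y_0,y_0]$ by a grid of mesh at most $\varepsilon$. Each $\gamma_i$ is nondecreasing in $y$. So, between consecutive grid points $y'\le y\le y''$,

$$|\Gamma_j(y,t)|\le|\Gamma_j(y',t)|+\Gamma_0(y'',t)-\Gamma_0(y',t).$$

By (7.3), the last difference has expectation at most $4L\varepsilon$. Summing (A.3) over the grid proves the first assertion.

**Step 3: The bound on $\Psi_j$.** Put $\Psi_0(y)=\pi_0E[a_1h_1'(y)\mid\mathcal F]$. Each of $\Psi_0,\dots,\Psi_k$ is centered and $1$-Lipschitz. Step 1 and a grid show that $E\sup_{|y|\le y_0}|\Psi_j(y)|$ is negligible, uniformly in $j$. We must bring the maximum over $j$ inside the expectation, although $k$ is unrestricted.

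For deterministic $\theta$, define

$$\sigma_j(\theta)^2=\sum_{b=\pm}E(\theta^\top z_j^b)^2+E\|z_j\|^2/n.$$

Then $\sum_jE\sigma_j(\theta')^2\le C$. We can write

$$\Psi_j(y)=\pi_0E[a_1h_1'(y)\mid\mathcal F,\epsilon_{1j}=0].$$

Start from the row $x_1$ with $\epsilon_{1j}=0$, and restore its $j$-th summand $z$. By Lemma 7.1(b) and (7.2), this changes $h_1'(y)$ by at most

$$C\big(|z^\top\theta'|+\|z\|\|x_1\|/m+\|z\|/\sqrt m\big).$$

Taking conditional expectations gives $\sup_y|\Psi_j(y)-\Psi_0(y)|\le C\sigma_j(\theta')$.

At most $C\varepsilon^{-2}$ indices satisfy $E\sigma_j(\theta')^2>\varepsilon^2$. For these, we add up the individual bounds. Partition the other indices into at most $C\varepsilon^{-2}$ groups $I$ with $E\sigma_I(\theta')^2\le2\varepsilon^2$, where $\sigma_I^2=\sum_{j\in I}\sigma_j^2$. Each $\sigma_I$ is $C$-Lipschitz. Lemma 7.2 and (7.2) therefore give

$$E\max_I\sigma_I(\theta')\le2\varepsilon+C\varepsilon^{-2}n^{-1/4}.$$

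Together with the bound on $\Psi_0$, this proves the second assertion. ∎

### A.3 The cost of attaching a block

*Proof of Lemma 7.3.* Fix $b$. In the $j$-th term of each sum, write $z=z_j^b$, $u=z^\top\hat\theta$, $s=\|z\|^2/m$ and $T=T(z)$. Write $h=h_1$. Assumption 1 gives

$$\sum_jE[u^2+s\mid\text{data}]\le C(1+\|\hat\theta\|^2).\tag{A.4}$$

**Step 1: A saddle point in two variables.** Attaching $z$ shifts the first residual and also exerts a force on $\theta$. To separate these effects, let $G(y,t)$ be the change in $\min F$ when $\xi_1$ is shifted by $y$ and $tz^\top\theta$ is added to $F$. Denote the corresponding minimizer and scores by $\theta(y,t)$ and $r(y,t)$. The function $G$ is convex in $y$ and concave in $t$, with

$$\partial_yG=r_1(y,t),\qquad\partial_tG=z^\top\theta(y,t).$$

We have $G(y,0)=h(y)$. Put $w(t)=G(0,t)$. Lemma 7.1(a) gives

$$|w'(t)-u|\le Cs\qquad(|t|\le K).\tag{A.5}$$

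In the notation of Lemma 7.1(b), let $y^*=z^\top\theta^*$ and $t^*=r_1^*$. The optimality conditions show that $\theta(y^*,t^*)=\theta^*$. Thus $(y^*,t^*)$ is a saddle point of $G(y,t)-ty$, with value $T$.

The function $h(y)+w(t)-ty$ also has a saddle point $(\tilde y,\tilde t)$, given by $\tilde t=h'(\tilde y)$ and $\tilde y=w'(\tilde t)$. Denote its value by $\tilde T$. In the sum $D^b$ we will replace $T$ first by $\tilde T$, and then by $h(u)$.

**Step 2: Truncation.** Let $B=\ell(\xi_1+x_1^\top\theta')$, so that $EB^2\le C$. Deleting observation 1 lowers the minimum by at most $B$. Since $\ell\ge0$, it follows that $T\ge-B$ and $h\ge-B$. Also $T\le K|u|$ and $h(u)\le K|u|$.

The saddle inequalities at $t=0$ and at $y=u$, together with $w(t)\le tu$, give $h(\tilde y)\le\tilde T\le h(u)$. Hence $T$, $\tilde T$ and $h(u)$ are all bounded in absolute value by $B+K|u|$.

Let $\mathcal A_j=\{u^2+s\le L^2\}$. Outside this event,

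$$B+K|u|\le(B+K)(u^2+s)/L.$$

By (A.4) and Lemma 7.1(c), the events $\mathcal A_j^c$ contribute at most $C/L$ in total for each of the three quantities.

**Step 3: Replacing $T$ by $\tilde T$.** On $\mathcal A_j$, Lemma 7.1(b) and (A.5) give

$$|y^*|,|\tilde y|\le\rho:=CL\sqrt{u^2+s}\le y_0,$$

where $y_0=CL^2$ is chosen to be at least $2L$. Define

$$\Omega=\sup_{|t|\le K}|r_1(0,t)-r_1(0,0)|,$$

and regard it as a function of $\xi_1$ with all other variables fixed. The saddle inequalities, applied at $(\tilde y,t^*)$ and $(y^*,\tilde t)$, give

$$|T-\tilde T|\le\sup_{|y|\le\rho,\,|t|\le K}|G(y,t)-h(y)-w(t)|\le\int_{-\rho}^{\rho}\Omega(\xi_1+y)\,dy\le2\rho\,\Omega^*.$$

Here $\Omega^*$ is the supremum of the averages of $\Omega$ over intervals centered at $\xi_1$ with radius at most $y_0$.

By Lemma 7.1(a), the vector $r(0,t)$ is $C\sqrt s$-Lipschitz in $t$. Therefore

$$\sum_i\sup_{|t|\le K}|r_i(0,t)-r_i(0,0)|^2\le K\int_{-K}^K\|\partial_tr(0,t)\|^2dt\le Cs.$$

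Exchangeability gives $E\Omega^2\le CEs/m$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. By (7.3),

$$\sqrt q\,\Omega^*\le(1+Ly_0)^2\mathcal M(\sqrt q\,\Omega).$$

Hence $E(\Omega^*)^2\le CL^{12}Es/m$. Cauchy–Schwarz and (A.4) now give

$$\sum_jE|T-\tilde T|1_{\mathcal A_j}\le2\Big(\sum_jE\rho^2\Big)^{1/2}\Big(\sum_jE(\Omega^*)^2\Big)^{1/2}\le CL^7n^{-1/2}.$$

**Step 4: Replacing $\tilde T$ by $h(u)$.** With oriented inner integrals, we claim that

$$\tilde T-h(u)=\int_{-K}^K\int_u^{w'(t)}\gamma_1(y,t)\,dy\,dt.\tag{A.6}$$

Since $\int\gamma_1(y,t)\,dt=h'(y)$, the part of the inner integral from $u$ to $\tilde y$ contributes $h(\tilde y)-h(u)$. For $y$ between $\tilde y$ and $w'(t)$, monotonicity of $h'$ and $w'$ gives $1\{h'(y)>t\}=1\{t<\tilde t\}$. The remaining part is therefore

$$\int_0^{\tilde t}(w'(t)-\tilde y)\,dt=w(\tilde t)-\tilde t\tilde y.$$

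This proves (A.6).

The quantities $u$, $w$ and $\mathcal A_j$ are symmetric in the observations. So, under the expectation, we may replace $\zeta_{1j}\gamma_1$ by $\Gamma_j$. Since $s$ is independent of the data, (A.5) gives

$$\big|E\zeta_{1j}(\tilde T-h(u))1_{\mathcal A_j}\big|\le C\,Es\cdot E\int_{-K}^K\sup_{|y|\le y_0}|\Gamma_j(y,t)|\,dt.$$

The sum over $j$ is negligible, by Lemma A.1 and $\sum_jEs\le C$.

**Step 5: The remaining term.** By Steps 2–4, it remains to bound $\sum_jE\zeta_{1j}h(u)$. Put $u'=z^\top\theta'$. Since $|h'(y)-r_1|\le|y|$,

$$|h(u)-h(u')-r_1(u-u')|\le|u-u'|(|u|+|u'|).$$

Average over $z$ and sum over $j$, using Assumption 1. By (7.2), replacing $u$ by $u'$ costs at most

$$CE\big[\|\hat\theta-\theta'\|(1+\|\hat\theta\|+\|\theta'\|)\big]\le Cn^{-1/2}.$$

The variable $u'$ does not depend on observation 1, so

$$E\zeta_{1j}h(u')=E\int_0^{u'}\Psi_j(y)\,dy.$$

Given $\mathcal F$, we have $\Psi_j(y)=\int\varphi(\xi+y)q(\xi)\,d\xi$ for a $1$-Lipschitz function $\varphi$. By (7.3), $\Psi_j'$ is $4L$-Lipschitz. Put $\Psi^*=\max_j\sup_{|y|\le y_0}|\Psi_j(y)|$, so that $\Psi^*\le K$.

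For $\varepsilon\in(0,1]$, a difference quotient gives $|\Psi_j'|\le2\Psi^*/\varepsilon+2L\varepsilon$ on $[-L,L]$. Treating $|u'|\le L$ and $|u'|>L$ separately, we obtain

$$\Big|\int_0^{u'}\Psi_j(y)\,dy-\Psi_j(0)u'\Big|\le u'^2\big(\Psi^*/\varepsilon+L\varepsilon+2K/L\big).$$

Assumption 1 then gives

$$\Big|\sum_jE\zeta_{1j}h(u')\Big|\le CE\big[(1+\|\theta'\|^2)(\Psi^*/\varepsilon+L\varepsilon+1/L)\big].$$

By Cauchy–Schwarz, Lemma 7.1(c) and Lemma A.1, this is at most $C/L$ plus a negligible quantity for a suitable $\varepsilon$. ∎

### A.4 The fixed point equations

*Proof of Lemma 3.1.* (a) Condition on everything in (3.3) except one function $S_{ij}$. Let $\theta(t)$ be the minimizer when its loss is replaced by $tz_{ij}^\top\theta$. By the optimality conditions, $\tilde\theta=\theta(r)$, where $r$ is the root of

$$t=\ell'\big(z_{ij}^\top\theta(t)+S_{ij}(t)\big).$$

The right side is nonincreasing in $t$. Hence $r\le t$ exactly when the right side at $t$ is at most $t$. The conditional law of $r$ therefore depends only on the one-dimensional marginals of $S_{ij}$. Replace the functions $S_{ij}$ one at a time. The same argument applies when $\tilde F$ has an extra linear term.

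(b) All effective losses are $K$-Lipschitz. By strong convexity, the minimizer defining $Z_j^{\rm out}(t)$ lies within distance

$$Cn^{-1}\Big(\|z_j\|+\sum_{i,l}\|z_{il}\|\Big)$$

of $\theta^0$, and $Z_j^{\rm out}$ is $C\|z_j\|^2/n$-Lipschitz. These bounds do not involve $\nu$. By the Arzelà–Ascoli and Prokhorov theorems, the output laws lie in a compact convex set $\mathcal K$.

By (3.2) and strong convexity, $Z_j^{\rm out}$ depends continuously on the functions $S_{il}$. Thus the map from $\nu$ to its output laws is weakly continuous. The Schauder–Tychonoff theorem gives a fixed point in $\mathcal K$.

Given a solution, consider the elements of $\mathcal K$ with the same one-dimensional marginals. This set is nonempty, closed and convex, and by (a) it is mapped into itself. Apply the same theorem to it. ∎

### A.5 Large lifts

*Proof of Lemma 7.4.* **Step 1: The tree.** View the lift as a bipartite multigraph. Observation $i$ is joined to the parameter vertex $a_{ij}$ by an edge $e$ of type $j$. The edge carries the mark $z_e=z_{ij}$, and the observation carries the mark $\xi_i$. Write $i(e)$ and $a(e)$ for the endpoints of $e$.

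For $R\ge1$, let $\mathcal B_R(v)$ consist of the parameter vertices within distance $R$ of $v$, all edges at these vertices, and the observations at their other ends, with their marks. The other edges at these observations are called *boundary edges*.

Let $\mathbb T$ be the following random tree. Each parameter vertex has an independent $\mathrm{Poisson}(n)$ number of child edges of each type. Each observation has exactly one edge of each type. The marks are independent, and the root may be of either kind.

With $n,k,R$ fixed, the neighborhood $\mathcal B_R(v)$ of a given vertex in the lift converges in total variation to that of the root of $\mathbb T$. Indeed, in a breadth-first exploration the binomial numbers of new edges converge to independent Poisson variables, and the probability of revisiting a vertex tends to zero.

**Step 2: Messages.** On the edges of $\mathbb T$, consider the recursions

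$$S_e=\xi_{i(e)}+\sum_{e'\ni i(e),\,e'\ne e}Z_{e'},$$

$$Z_e(t)=z_e^\top\arg\min_\theta\Big\{nJ(\theta)+\sum_{e'\ni a(e),\,e'\ne e}\ell_{S_{e'}}(z_{e'}^\top\theta)+tz_e^\top\theta\Big\}.$$

Place independent messages $Z_e$ on the boundary edges of $\mathcal B_R(\mathrm{root})$, with law $\nu_j$ for type $j$, and compute towards the root. Since $\nu$ is a strong solution, the resulting laws are consistent in $R$. Kolmogorov's extension theorem defines all the messages directed towards the root. The recursions then define the others.

Let $\theta_a$ minimize $nJ(\theta)+\sum_{e\ni a}\ell_{S_e}(z_e^\top\theta)$. Let $r_i$ be the root of $t=\ell'(\xi_i+\sum_{e\ni i}Z_e(t))$.

For an edge $e$ joining $i$ and $a$, definition (3.1) gives $\ell_{S_e}'(Z_e(r_i))=r_i$. The minimizer defining $Z_e(r_i)$ therefore satisfies the optimality condition for $\theta_a$. Hence $z_e^\top\theta_a=Z_e(r_i)$. Put

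$$\mathcal E_i=\xi_i+\sum_{e\ni i}z_e^\top\theta_{a(e)},\qquad g_a=-\frac1n\sum_{e\ni a}r_{i(e)}z_e.$$

We have shown that

$$r_i=\ell'(\mathcal E_i),\qquad g_a\in\partial J(\theta_a).\tag{A.7}$$

At the root, $\theta_a$ has the law of $\tilde\theta$, and $\mathcal E_i$ has the law of $\mathcal E$. By (A.7),

$$\|\theta_a-\theta^0\|\le K\|g_a\|,\qquad 0\le J(\theta_a)\le K\|g_a\|^2,\qquad 0\le\ell(\mathcal E_i),\ \ell^*(r_i)\le K|\mathcal E_i|.\tag{A.8}$$

Also $|J^*(g)|\le C(1+\|g\|^2)$ and $\|g_a\|\le Kn^{-1}\sum_{e\ni a}\|z_e\|$. All expectations below are therefore finite.

**Step 3: No duality gap.** In each expectation, the indicated vertex is the root. By Mecke's formula, the expected sum over the root edges of type $j$ equals $n$ times the expected contribution of one added edge of that type. The two messages on the added edge are independent, with the laws of $Z_j$ and $S_j$. Hence

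$$Eg_a^\top\theta_a=-\sum_jE[rZ_j(r)]=-E[r_i(\mathcal E_i-\xi_i)],$$

where $r=\ell'(\mathcal E)$. Combining this with the Fenchel equalities implied by (A.7), we obtain

$$v_*=E[r_i\xi_i-\ell^*(r_i)]-EJ^*(g_a).\tag{A.9}$$

**Step 4: Local approximations.** Put

$$\theta_a^R=E[\theta_a\mid\mathcal B_R(a)],\qquad r_i^R=E[r_i\mid\mathcal B_R(i)].$$

Suppose that $v$ is the root or one of its neighbors. The incoming messages on the boundary of $\mathcal B_R(v)$ come from disjoint subtrees. Given $\mathcal B_R(v)$, they are independent with the laws $\nu_j$. Thus $\theta_a^R$ and $r_i^R$ are fixed functions of the marked neighborhoods, whichever of these vertices is the root.

Apply the same functions in the lift, using the default values $\theta^0$ and $0$ when the neighborhood contains a cycle. Define $\mathcal E_i^R$ and $g_a^R$ from them as in Step 2. Weak duality and strong convexity give

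$$\sum_i\big(r_i^R\xi_i-\ell^*(r_i^R)\big)-n\sum_aJ^*(g_a^R)\ \le\ \min F_N\ \le\ F_N(\theta^R)-\frac n{2K}\sum_a\|\hat\theta_a^{(N)}-\theta_a^R\|^2.\tag{A.10}$$

By (A.8) and Jensen's inequality, the term at a vertex $v$ in either objective is bounded in absolute value by

$$C\Big(1+|\xi_v|+\sum_{e\in\mathcal B_1(v)}\|z_e\|\Big)^2,$$

with $\xi_v=0$ at parameter vertices. These bounds are uniformly integrable in $N$, because the number of edges has bounded moments and the marks have finite second moments.

Divide (A.10) by $Nn$ and take expectations. By Step 1, the dual and primal objectives converge as $N\to\infty$ to the following expectations on $\mathbb T$:

$$D_R=E[r_i^R\xi_i-\ell^*(r_i^R)]-EJ^*(g_a^R),\qquad P_R=EJ(\theta_a^R)+E\ell(\mathcal E_i^R).$$

**Step 5: Conclusion.** Let $R\to\infty$. By martingale convergence, $g_a^R\to E[g_a\mid\mathbb T]$ and $\mathcal E_i^R\to E[\mathcal E_i\mid\mathbb T]$, where we condition on the whole marked tree. The functions $J^*$ and $\ell$ are continuous. Dominated convergence, Jensen's inequality and (A.9) therefore give

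$$\liminf_RD_R\ge v_*,\qquad \limsup_R\Big(P_R+\frac1{2K}E\|\theta_a-\theta_a^R\|^2\Big)\le v_*.$$

The extra term in the second bound comes from the strong convexity of $J$. Combining these bounds with (A.10), we find that $v_N\to v_*$ and

$$\lim_R\limsup_NE\|\hat\theta_1^{(N)}-\theta_1^R\|^2=0,\qquad\lim_RE\|\theta_a-\theta_a^R\|^2=0.$$

For fixed $R$, the law of $\theta_1^R$ in the lift converges in $\mathcal W_2$ to that of $\theta_a^R$ on the tree, by Step 1 and uniform integrability. The triangle inequality gives $\mathcal W_2(\hat\theta_1^{(N)},\tilde\theta)\to0$. ∎
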